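# True Error Rates of the Sequential Probability Ratio Test Formed from Sums of Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Poage proposed running Wald's sequential test on the ratio of the two class densities of the sum of the observations, and stated that this test can meet the specified error probabilities. This report determines how much of that guarantee holds. The observations are independent and identically distributed. The two densities are known, have different means, and have finite moments of order $p>1$. Both error probabilities are specified to be $\alpha$.

The true error probabilities are shown to be at most $C\alpha^{(2p-2)/(2p-1)}$, where $C$ depends on the densities. Examples show that the exponent cannot be raised for any $p>1$. In particular, for a constant signal in Student noise with three degrees of freedom, the true errors are of exact order $\alpha^{4/5}$ as $\alpha\to0$.

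The test with an upper threshold only is also treated. Its type I error obeys the same bound when $p\ge(1+\sqrt{17})/4$. One pair of densities, with finite moments of every smaller order, makes that error equal to one at every threshold.

# CHAPTER I. INTRODUCTION

## I.1 The Sum Test

Real observations $X_1,X_2,\dots$ are drawn independently, all from a density $f$ (class 1, probability $P$) or all from a density $g$ (class 2, probability $Q$). Let $S_t=X_1+\dots+X_t$, let $f_t$ and $g_t$ be its densities in the two classes, and put

$$L_t=g_t(S_t)/f_t(S_t).$$

For a specified error probability $\alpha<1/2$, Wald's thresholds are $A=(1-\alpha)/\alpha$ and $1/A$. The *sum test* stops at the first time $\tau$ at which $L_t$ leaves the interval $(1/A,A)$. It decides class 2 if $L_\tau\ge A$ and class 1 otherwise. Its true error probabilities are

$$\alpha'=P(L_\tau\ge A),\qquad \beta'=Q(L_\tau\le 1/A).$$

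The *open-ended test* uses only the threshold $A$. Its type I error is $P(\sup_t L_t\ge A)$.

Poage [1, Section VI.2.1] introduced the sum test because it needs only univariate densities, even when the observations are dependent. He held that the specified error probabilities can still be met, the price being more observations. The claim is examined here in a favorable case, with no dependence and no error of estimation.

Some separation of the classes is needed. If $f$ and $g$ are centered normal densities with variances 1 and 4, then $L_t=\frac12\exp(3S_t^2/8t)$. This never falls below $1/2$ and is almost surely unbounded, so $\alpha'=1$ for every $A>2$. The means will therefore be assumed to differ.

## I.2 Earlier Work

For the likelihood ratio of all the observations, Wald [2] proved that both errors are at most $1/A$. Cox [3] and Hall, Wijsman and Ghosh [4] used sufficiency and invariance to justify tests formed from the marginal densities of a statistic. Pérez-Ortiz, Lardy, de Heide and Grünwald [5] and Grünwald and Koolen [6] give recent results of this kind. These arguments need a structure that a sum generally lacks.

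Without such structure, each $L_t$ still has $P$-expectation at most one, so $N$ looks give a type I error of at most $N/A$. It is well known that validity at each fixed time does not imply validity under stopping. See Ramdas and Wang [7], and [8] for a numerical instance.

The closest work on insufficient statistics is that of Marin, Pillai, Robert and Rousseau [9]. Under regularity conditions, they show that a Bayes factor formed from a summary statistic is consistent in probability when the models give the statistic different asymptotic means. That result does not bound the probability that a threshold is ever crossed. I know of no earlier bound that tends to zero with $\alpha$ for the sum test under moment conditions.

Several devices used below are borrowed:

- Reversed martingales of sums go back to Doob, and Manole and Ramdas [10] use reversed martingales for sequential inference.
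- The splitting of a density in Lemma 2 follows Prokhorov [11].
- Bounding concentration by a characteristic function follows Esseen [12].
- The examples use the principle of a single large jump [13] and Doeblin's device of widely separated scales [14].

## I.3 The Results of this Report

A pair of densities satisfies **condition $M(p)$** if both have finite absolute moments of order $p$ and their means differ. Define

$$\kappa(p)=\frac{2p-2}{2p-1},\qquad p_*=\frac{1+\sqrt{17}}4=1.2807\ldots$$

The number $p_*$ is the positive root of $p=\frac12+\frac1p$.

| Condition $M(p)$ | Errors of the sum test | Type I error of the open-ended test |
|---|---|---|
| $1<p<p_*$ | $O(\alpha^{\kappa(p)})$ | can equal 1 for every $\alpha$ |
| $p\ge p_*$ | $O(\alpha^{\kappa(p)})$ | $O(\alpha^{\kappa(p)})$ |

TABLE I.1. Error probabilities for a fixed pair of densities as $\alpha\to0$. None of the three exponents can be raised.

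An intuitive explanation of the exponent can be given. Suppose the tails fall off like $x^{-p}$. With probability about $R^{1-p}$, one early observation of size about $R$ carries a class 1 sum ahead of the class 2 mean. The peak of $g_t$, of height about $R^{-1/2}$, later passes over the sum at a place where $f_t$ is about $R^{-p}$. A threshold of order $R^{p-1/2}$ is thus crossed with probability about $R^{1-p}$.

## I.4 General Outline

Chapter II reduces the bound $N/A$ to $C\sqrt N/A$. Chapter III controls the later observations and proves the upper bounds in Table I.1. Chapter IV constructs the examples.

# CHAPTER II. THE FIRST $N$ OBSERVATIONS

This chapter shows that $N$ looks at the sum cost no more than about $\sqrt N$ separate tests.

## II.1 Assumptions

Only finite means are assumed in this chapter. Throughout the report, $c$ and $C$ are positive constants that may change from line to line. They may depend on the densities and on $p$, but not on the threshold or the time.

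A time subscript on $f$, $g$, $u$, $v$ or $w$ denotes a convolution power, the zeroth power being the unit mass at 0. A circumflex denotes the Fourier transform. Inequalities between densities are meant almost everywhere.

## II.2 A Square Root Bound

**Theorem 1:** If $f$ and $g$ have finite means, then for all $N\ge1$ and $A>0$,

$$P\Big(\max_{t\le N}L_t\ge A\Big)\le C\sqrt N/A. \tag{II.1}$$

Two lemmas are needed. The first takes the place of Wald's martingale.

**Lemma 1:** For every integrable $h\ge0$, every $n\ge1$ and every $a>0$,

$$P\big((h*f_s)(S_{n+s})\ge a f_{n+s}(S_{n+s})\text{ for some }s\ge0\big)\le\frac1a\int h.$$

**Proof:** Let $M_s=(h*f_s)(S_{n+s})/f_{n+s}(S_{n+s})$. Given $S_{n+s+1}=z$ and all later sums, $S_{n+s}$ has density $f_{n+s}(x)f(z-x)/f_{n+s+1}(z)$. The conditional expectation of $M_s$ is therefore at most $M_{s+1}$.

For any $m$, the reversed sequence $M_m,\dots,M_0$ is thus a nonnegative supermartingale, with $EM_m\le\int h$. Apply the maximal inequality and let $m\to\infty$. ∎

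**Lemma 2:** Let $\Lambda_n(x)=e^{-|x|/\sqrt n}/(2\sqrt n)$. There are decompositions $g_n=b_n+r_n$ into nonnegative functions, and probability measures $\mu_n$, such that

$$\int r_n\le Ce^{-cn},\qquad b_n\le C\,\Lambda_n*\mu_n\le C/\sqrt n. \tag{II.2}$$

For each fixed $\delta>0$, with constants that may depend on $\delta$,

$$\int_{|\xi|>\delta}|\hat b_n(\xi)|\,d\xi\le Ce^{-cn}. \tag{II.3}$$

**Proof:** Choose $M$ so that $g$ gives mass at least $1/2$ to $\{x:|x|\le M,\ g(x)\le M\}$. Let $u$ be the normalized restriction of $g$ to this set, and let $m$ be its mean. Then $g=(u+v)/2$ for a density $v$, and

$$g_n=\sum_{k=0}^n\binom nk2^{-n}\,u_k*v_{n-k}.$$

Let $b_n$ consist of the terms with $k\ge\max(n/4,2)$. The other terms have mass at most $Ce^{-cn}$.

The transform $\hat u$ is square integrable. Its modulus is at most $e^{-c\xi^2}$ on $[-1,1]$ and is bounded away from 1 on $|\xi|>\delta$. This gives (II.3). With Fourier inversion it also gives $u_k\le C/\sqrt k$.

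Divide a sum of $k\ge2$ terms into two nearly equal parts. If the sum equals $x$, one part differs from its mean by at least $|x-km|/2$. Apply Hoeffding's inequality to that part and the density bound to the other. For $n/4\le k\le n$ this gives

$$u_k(x)\le Ck^{-1/2}e^{-c(x-km)^2/k}\le C\Lambda_n(x-km).$$

Summing over $k$ proves (II.2). ∎

**Proof of Theorem 1:** Fix $j\ge1$, put $n=j^2$, and consider the times $n+s$ with $0\le s\le2j$. Define

$$\Phi=\max_{0\le s\le 2j}\Lambda_n*\mu_n*g_s.$$

Translating $\Lambda_n$ by $y$ changes it by at most $|y|/j$ in $L^1$. Successive functions in the maximum therefore differ by at most $E_Q|X_1|/j$ in $L^1$, and

$$\int\Phi\le1+2E_Q|X_1|.$$

The function $\Phi$ inherits from $\Lambda_n$ the property $\Phi(x-y)\ge e^{-|y|/j}\Phi(x)$. By Jensen's inequality, $\Phi*f_s\ge e^{-2E_P|X_1|}\Phi$. Hence

$$g_{n+s}\le C\,\Phi*f_s+r_n*g_s.$$

If $L_{n+s}\ge A$, one of the two terms on the right is at least $Af_{n+s}/2$ at the point $S_{n+s}$. By Lemma 1, the probability that this happens to the first term for some $s$ is at most $C/A$. By Markov's inequality, the corresponding probability for the second term is at most $C(2j+1)e^{-cj^2}/A\le C/A$. Summing over $j\le\sqrt N$ proves (II.1). ∎

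# CHAPTER III. UPPER BOUNDS ON THE ERROR PROBABILITIES

This chapter removes the limit on the number of observations. Condition $M(p)$ is assumed, with $p>1$.

An affine change of the observations leaves $L_t$ unchanged, so the means are taken to be 0 under $P$ and 4 under $Q$. The sum test stops almost surely under $P$, since

$$P(L_t>1/A)\le P(S_t>2t)+A\,Q(S_t\le2t)\to0.$$

Interchanging the classes gives the same conclusion under $Q$.

## III.1 One Block of Observations

The letter $J$ always denotes a power of two, with $J\ge4$. Put

$$x_J=P\Big(\max_{t\le2J}|S_t|>J\Big),\qquad y_J=Q\Big(\max_{t\le2J}|S_t-4t|>J\Big).$$

The Baum–Katz theorem [15], in its maximal form, concerns sums of independent, identically distributed, centered variables with a finite $p$-th moment. It states that $\sum_n n^{p-2}\Pr(\max_{t\le n}|S_t|>\delta n)<\infty$ for every $\delta>0$. Consequently

$$\sum_J J^{p-1}(x_J+y_J)<\infty. \tag{III.1}$$

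Let $H_J=\sup_x(b_{J/4}*g_{J/4})(x)$. By Lemma 2, $H_J\le C/\sqrt J$.

**Lemma 3:** Let $0<d\le J$ and let $\ell$ be an integer with $1\le\ell\le J$. Suppose $P(|S_s|\le2d)\ge1/2$ for all $s\le\ell$. Then

$$P\big(|S_t|\le d\text{ and }L_t\ge A\text{ for some }t\in[J,2J)\big)\le\frac CA\Big(\frac J\ell\,d\,y_JH_J+e^{-cJ}\Big).$$

**Proof:** Write $t=t_1+t_2$ with $J/2\le t_i\le J$, and split the sum accordingly. If the whole sum is at most $J$, one part is at most $J/2$. For each part this has $Q$-probability at most $y_J$. Also $g_{t_i}\le H_J+r_{J/4}*g_{t_i-J/4}$. Therefore

$$g_t(x)\le2y_JH_J+2(r_{J/4}*g_{t-J/4})(x)\qquad(x\le J).$$

By Markov's inequality, summed over $t$, the second term contributes at most $Ce^{-cJ}/A$ to the probability.

For the first term, let $h$ equal $4y_JH_J$ on $[-3d,3d]$ and zero elsewhere. Then $h*f_s\ge2y_JH_J$ on $[-d,d]$ for all $s\le\ell$. Cover $[J,2J)$ by at most $2J/\ell$ runs of $\ell$ consecutive times, and apply Lemma 1 from the start of each run. ∎

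For large $J$ the choice $d=\ell=J$ is allowed. It gives

$$P\big(L_t\ge A\text{ for some }t\in[J,2J)\big)\le x_J+\frac CA\big(\sqrt J\,y_J+e^{-cJ}\big). \tag{III.2}$$

When $p<2$, smaller values of $d$ will be used together with the following standard estimate.

**Lemma 4:** Let $1<p<2$. For every bounded stopping time $\sigma$ and all $d,\lambda>0$,

$$P\Big(\max_{t\le\sigma}|S_t|>d\Big)\le Cd^{-p}E\sigma, \tag{III.3}$$

$$\sum_JP\Big(\max_{t\le2J}|S_t|>\lambda J^{1/p}\Big)\le C\lambda^{-p}. \tag{III.4}$$

**Proof:** Let $F(x)=\sqrt{1+x^2}-1$ and $\psi(y)=\min(y^2,|y|)$. Then $F(x+y)\le F(x)+F'(x)y+2\psi(y)$. Stop $F(S_t/d)$ at $\sigma$ or at the first time that $|S_t|>d$, whichever comes first. This shows

$$P\Big(\max_{t\le\sigma}|S_t|>d\Big)\le C\,E\sigma\,E\psi(X_1/d).$$

Now $\psi(y)\le|y|^p$ gives (III.3). Two geometric series, divided at $J=|y|^p$, show that $\sum_JJ\psi(yJ^{-1/p})\le C|y|^p$. This gives (III.4). ∎

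## III.2 The Test with One Threshold

**Theorem 2:** If $M(p)$ holds with $p\ge p_*$, then $P(\sup_tL_t\ge A)\le C\alpha^{\kappa(p)}$.

**Proof:** It suffices to treat large $A$. Put $\varepsilon=A^{-\kappa(p)}$, and let $N$ be the least power of two that is at least $A^{2/(2p-1)}$. Then

$$\sqrt N/A\le C\varepsilon,\qquad N^{1-p}\le\varepsilon,\qquad 1/A\le\varepsilon. \tag{III.5}$$

By Theorem 1, the times before $N$ contribute at most $C\varepsilon$.

If $p\ge2$, sum (III.2) over $J\ge N$. By (III.1) the total is at most $C(N^{1-p}+1/A)\le C\varepsilon$.

If $p_*\le p<2$, put $\lambda=N^{1-1/p}$. In the block $J\ge N$ take $d=\lambda J^{1/p}\le J$ and $\ell=J$. By (III.4), the hypothesis of Lemma 3 holds, and the probability that $|S_t|$ exceeds the corresponding $d$ in any block is at most $C\lambda^{-p}\le C\varepsilon$. Lemma 3 bounds the remaining probability by

$$\frac CA\Big(1+\lambda\sum_{J\ge N}J^{\frac12+\frac1p-p}\,J^{p-1}y_J\Big).$$

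Since $p\ge p_*$, the exponent $\frac12+\frac1p-p$ is not positive. By (III.1) the expression is at most $C(1+N^{3/2-p})/A\le C\sqrt N/A\le C\varepsilon$. ∎

## III.3 The Test with Two Thresholds

**Theorem 3:** If $M(p)$ holds with $p>1$, then $\alpha'\le C\alpha^{\kappa(p)}$ and $\beta'\le C\alpha^{\kappa(p)}$.

Below $p_*$ the lower threshold has to be used. If class 1 strings often remain undecided, class 2 must put mass where those strings go. This forces the class 2 sums to spread out, and so lowers $H_J$. The next lemma makes the statement precise. Let $\eta(s)=P(\tau>s)$.

**Lemma 5:** There are $\delta,c>0$ with the following property. If the integers $n,k\ge1$ satisfy $\eta(n)\ge2^{-k}$, then

$$1-|\hat g(\xi)|^2\ge\frac{c\,\eta(n)}{Ak^2}\min(|\xi|,n\xi^2)\qquad(|\xi|\le\delta). \tag{III.6}$$

Consequently, for every $J$,

$$H_J\le Ck^2\left(\frac A{J\eta(n)}+\sqrt{\frac A{Jn\,\eta(n)}}\right). \tag{III.7}$$

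**Proof:** Take $\xi>0$ and write $\hat g(\xi)=|\hat g(\xi)|e^{i\theta}$, where $\theta=4\xi+o(\xi)$. Put $\Theta_s=\xi S_s-s\theta$ and $\ell=\lceil1/(2\xi)\rceil$. Under $P$, the weak law of large numbers gives $\Theta_\ell\to-2$ in probability as $\xi\to0$. Fix $\delta\le1/2$ so that

$$P(-3\le\Theta_\ell\le-1)\ge3/4\qquad(0<\xi\le\delta).$$

On $\{\tau>s\}$ one has $AL_s>1$, where $L_0=1$. Hence

$$E_P[1-\cos\Theta_s;\ \tau>s]\le A\,E_Q[1-\cos\Theta_s]=A(1-|\hat g(\xi)|^s)\le As(1-|\hat g(\xi)|). \tag{III.8}$$

Suppose first that $k/n\le\xi\le\delta$. Then $\ell\le1/\xi$ and $k\ell\le n$. Since $\eta(k\ell)\ge2^{-k}$, some $s\in\{0,\ell,\dots,(k-1)\ell\}$ has $\eta(s+\ell)\ge\eta(s)/2$. The increment $\Theta_{s+\ell}-\Theta_s$ is independent of $\{\tau>s\}$, so

$$P(\tau>s+\ell,\ -3\le\Theta_{s+\ell}-\Theta_s\le-1)\ge\tfrac12\eta(s)-\tfrac14\eta(s)\ge\tfrac14\eta(n).$$

On this event, one of $\Theta_s$ and $\Theta_{s+\ell}$ is at distance at least $1/2$ from $2\pi\mathbb Z$. Adding (III.8) at the two times gives

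$$1-|\hat g(\xi)|^2\ge c\,\eta(n)\,\xi/(Ak). \tag{III.9}$$

Suppose next that $\xi<k/n\le\delta/2$. Apply (III.9) at $j\xi$, where $j=\lceil k/(n\xi)\rceil$. The inequality $1-\cos jx\le j^2(1-\cos x)$ gives

$$1-|\hat g(j\xi)|^2\le j^2(1-|\hat g(\xi)|^2),$$

and (III.6) follows.

In the remaining case $k/n>\delta/2$, so $n/k^2\le2/\delta$. Then (III.6) follows from $1-|\hat g(\xi)|^2\ge c\xi^2$, which holds on $[-\delta,\delta]$ for any density.

Finally, Fourier inversion and (II.3) give

$$H_J\le\int_{-\delta}^{\delta}\exp\Big(-\tfrac J8\big(1-|\hat g(\xi)|^2\big)\Big)d\xi+Ce^{-cJ}.$$

Inserting (III.6) and integrating proves (III.7). ∎

**Proof of Theorem 3:** By interchange of the classes it suffices to bound $\alpha'$. Theorem 2 covers $p\ge2$, so let $1<p<2$ and let $A$ be large. Define $\varepsilon$ and $N$ as in (III.5).

The times before $N$ contribute at most $C\varepsilon$. For $N\le J\le A^2$, the right side of (III.2) is at most $CJ^{1-p}$, so these blocks also contribute at most $C\varepsilon$.

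Let $T$ be the first $s$ with $\eta(s)<\varepsilon$. The event $\tau>T$ has probability less than $\varepsilon$. It remains to bound, for $A^2<J\le T$,

$$e_J=P(J\le\tau<2J,\ \tau\le T,\ L_\tau\ge A).$$

*Choice of parameters.* Put $k=\log_2J$ and $\sigma=\min(\tau,T,2J)$. Let $n$ maximize $s\eta(s)$ over $1\le s<\min(T,2J)$, and let $z=n\eta(n)$. Then

$$\eta(n)\ge\varepsilon\ge2^{-k},\qquad 1\le(J-1)\varepsilon\le z\le2J\eta(n),$$

$$E\sigma\le1+\sum_{1\le s<2J}z/s\le Ckz.$$

Set

$$\rho=\varepsilon^{\frac{p-1}{p(p+1)}},\qquad d=\rho J\Big(\frac z{2J}\Big)^{1/p}\le J.$$

*Strings that leave $[-d,d]$.* By (III.3), the probability of leaving by time $\sigma$ is at most $CkJ^{1-p}\rho^{-p}$.

*Strings that stay.* Every other string counted in $e_J$ has $\max_{t\le J}|S_t|\le d$ and belongs to the event of Lemma 3. If $P(\max_{t\le J}|S_t|\le d)<1/J$, these strings contribute at most $J^{1-p}$.

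Otherwise put $\ell=\lfloor J/k\rfloor$. The independence of $k$ consecutive runs of length $\ell$ gives

$$P\Big(\max_{s\le\ell}|S_s|\le2d\Big)^k\ge1/J=2^{-k}.$$

Lemma 3 therefore applies, with $J/\ell\le2k$. By (III.7),

$$\frac{dH_J}A\le Ck^2\rho\Big(\frac z{2J}\Big)^{1/p}\left(\frac1{\eta(n)}+\sqrt{\frac J{Az}}\right)\le Ck^2\rho\,\varepsilon^{\frac1p-1}=Ck^2\rho^{-p}.$$

The second inequality uses $z/(2J)\le\eta(n)$, $\varepsilon\le\eta(n)\le1$ and $1/p>1/2$.

*Summation.* In every case $e_J\le C(\log J)^3J^{1-p}\rho^{-p}$. Since $A^{2(1-p)}=\varepsilon^{2p-1}$,

$$\sum_{A^2<J\le T}e_J\le C(\log A)^3\,\varepsilon^{\,2p-1-\frac{p-1}{p+1}}.$$

The exponent of $\varepsilon$ exceeds 1 because $p>1$. The sum is thus at most $C\varepsilon$. ∎

# CHAPTER IV. EXAMPLES

This chapter shows that neither $\kappa(p)$ nor $p_*$ can be improved.

## IV.1 Sharpness of the Exponent

**Theorem 4:**

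(i) Let $f$ be a Student density with $\nu>2$ degrees of freedom, and let $g$ be a nonzero translate of $f$. For all small $\alpha$,

$$c\,\alpha^{\kappa(\nu)}\le\alpha'=\beta'\le C\alpha^{\kappa(\nu)}.$$

(ii) For every $p>1$ and every $\kappa'>\kappa(p)$, there is a pair satisfying $M(p)$ for which

$$\limsup_{\alpha\to0}\alpha'/\alpha^{\kappa'}=\infty.$$

Each of the two densities is smooth, positive, unimodal and symmetric about its mean.

Since $P(\sup_tL_t\ge A)\ge\alpha'$, part (ii) applies to the open-ended test as well.

In both parts $g(x)=w(x-1)$, where $f$ and $w$ are symmetric and unimodal about zero. Thus

$$L_t=w_t(S_t-t)/f_t(S_t).$$

Symmetric unimodal laws, with an atom at zero allowed, are closed under convolution and weak limits [14].

**Lemma 6:** If $Z$ has a symmetric unimodal density $w$, then $w_t(x)\ge t\,w(3x)/6$ whenever $x\ge2tE|Z|$.

**Proof:** Among $t$ independent copies of $Z$, require the $i$-th to lie in $[2x,3x]$ and all successive partial sums of the others to have modulus less than $x$. By Doob's inequality this has probability at least $x\,w(3x)/2$.

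The $t$ events so defined are disjoint, because each of the other terms has modulus less than $2x$. Each event puts the sum in $[x,4x]$, an interval of probability at most $3x\,w_t(x)$. ∎

**Lemma 7:** Let $f$ be symmetric, with $f(x)$ asymptotic to a positive multiple of $|x|^{-1-\nu}$ and $\nu>1$. There are $K,c>0$ such that the following holds for all large integers $R$ and all integers $1\le m\le R$. With $P$-probability at least $cmR^{-\nu}$, there is an $i\le m$ for which

(a) $|S_t-t|\le Kt$ for $1\le t<i$;

(b) $S_t\ge R$ and $|S_t-t|\le4R$ for $i\le t\le4R$;

(c) $|S_t-t|\le K$ for some $t\in[R,4R]$.

**Proof:** Fix $i$, and let $S'_t$ be the sum with $X_i$ replaced by zero. Put $Y_t=t-S'_t$ and $\Delta_t=|Y_t-Y_{t-1}|$. By the strong law and Markov's inequality, there is a $K_0\ge2$, independent of $i$ and $R$, such that with probability at least $1/2$,

$$|S'_t|\le K_0+t/10\ \text{ for all }t,\qquad \sum_{t\le4R}\Delta_t1\{\Delta_t>K_0\}\le R/2.$$

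Suppose these hold and $R\ge20K_0$. Then $Y_R<2R$ and $Y_{4R}>3R$, so each point of $[2R,3R]$ is crossed by a step of $Y$. The steps longer than $K_0$ cover a length of at most $R/2$. Hence the points of $[2R,3R]$ within $K_0$ of some $Y_t$, $R\le t\le4R$, form a set of length at least $R/2$.

The variable $X_i$ is independent of this set and falls in it with probability at least $cR^{-\nu}$. When it does, (a), (b) and (c) hold with $K=2K_0$. The events for different $i$ are disjoint, since $i$ is the first time that $S_t\ge R$. ∎

**Proof of Theorem 4:** The density $f$ will be a scaled Student density with $\nu>2$, or a symmetric stable density of index $1<\nu<2$. Both satisfy the hypothesis of Lemma 7. Both also satisfy

$$P(|S_t|\ge x)\le Ctx^{-\nu}\qquad(x\ge t/8). \tag{IV.1}$$

For the stable law this follows by scaling. For the Student law it follows by taking $r=\nu$ in the Fuk–Nagaev inequality [13] for centered summands of finite variance,

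$$P(|S_t|\ge x)\le tP(|X_1|>x/r)+2\big(e\,r\,t\,EX_1^2/x^2\big)^r.$$

Unimodality and (IV.1) give $f_t(R)\le CtR^{-1-\nu}$ for $t\le4R$.

Enlarge $K$ so that $K\ge\max(4,2E|Z|)$, where $Z$ has density $w$. On the event of Lemma 7, unimodality and Lemma 6 give

$$\begin{aligned}
L_t&\ge t\,w(3Kt)/(6f_t(0))&&\text{for }t<i,\\
L_t&\ge cR^{1+\nu}w(12KR)&&\text{for }i\le t\le4R,\\
L_t&\ge cR^\nu w_t(K)&&\text{for some }t\in[R,4R].
\end{aligned} \tag{IV.2}$$

If the first two bounds exceed $1/A$ and the third is at least $A$, the test decides class 2 by time $4R$. In that case $\alpha'\ge cmR^{-\nu}$.

*Part (i).* Rescale so that the translation is 1, and take $w=f$. The Fourier argument of Lemma 2 gives $f_t(0)\le C/\sqrt t$. The central limit theorem and unimodality give $f_t(K)\ge c/\sqrt t$ for large $t$. The three bounds in (IV.2) are therefore at least

$$c_1m^{1/2-\nu},\qquad c_2,\qquad c_3R^{\nu-1/2}.$$

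Let $R$ be the least integer with $c_3R^{\nu-1/2}\ge A$. Take $m=\lfloor\delta R\rfloor$, with a fixed $\delta$ small enough that the first bound exceeds $1/A$. For large $A$ it follows that

$$\alpha'\ge cR^{1-\nu}\ge c\,\alpha^{\kappa(\nu)}.$$

The reflection $x\mapsto1-x$ shows that $\beta'=\alpha'$.

For the upper bound, (IV.1) and Lévy's maximal inequality give $x_J+y_J\le CJ^{1-\nu}$. This is enough for the case $p\ge2$ of the proof of Theorem 2 to apply with $p=\nu$.

*Part (ii).* For $p\ge2$, use part (i) with $\nu$ slightly above $p$. For $p<2$, choose $\nu\in(p,2)$ and then $\gamma>0$ so that

$$2\gamma<\min\Big(\frac1\nu-\frac12,\ \nu+\frac1{2\nu}-\frac32\Big),\qquad\frac{\nu-1}{\nu-\frac12-\gamma}<\kappa'. \tag{IV.3}$$

Both entries of the minimum are positive for $1<\nu<2$. Let $f$ be symmetric stable of index $\nu$, and fix $K\ge4$ from Lemma 7.

Let $w$ be the density of $Z=G+\sum_kZ_k$. The terms are independent and $G$ is standard normal. The variable $Z_k$ has density

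$$a_k(1+|x|)^{-1-1/\nu}\quad\text{on }|x|\le13KR_k,\qquad a_k=R_k^{1/2-\nu+2\gamma},$$

and its remaining mass is at zero.

The integers $R_1<R_2<\cdots$ are chosen in turn, with $R_0=1$. By (IV.3), as $R_k\to\infty$ one has $a_k\to0$ and

$$E|Z_k|^\nu\le CR_k^{\frac12-\frac1\nu+2\gamma}\to0,$$

$$4R_k\,E\min\big(|Z_k|/\sqrt{R_k},1\big)\le CR_k^{\frac32-\nu-\frac1{2\nu}+2\gamma}\to0.$$

Require the first quantity to be at most $2^{-k\nu}$ and the second to be at most $1/2$. Require also that $P(Z_k\ne0)\le2^{-k}/(8R_{k-1})$. Then $Z$ has a finite moment of order $\nu$, $E|Z|\le2$, and $w$ is smooth, positive, symmetric and unimodal.

Write $R=R_k$ and take $m=R$. The variable $Z-Z_k$ lies in $[-4,4]$ with probability at least $1/2$, so

$$w(x)\ge ca_k(1+x)^{-1-1/\nu}\qquad(0\le x\le12KR).$$

Since $f_t(0)=t^{-1/\nu}f(0)$, the first two bounds in (IV.2) are at least $ca_k$.

Now consider a sum of $t\in[R,4R]$ copies of $Z$. The following three events are independent.

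- The components of index above $k$ all vanish. This has probability at least $1/2$.
- The components of index $k$ have a sum of modulus at most $\sqrt R$. This has probability at least $1/2$.
- The components of index below $k$ have a sum of modulus at most $\sqrt t$. For large $R$, the central limit theorem bounds this probability below by a positive number depending only on $R_1,\dots,R_{k-1}$.

Adding the normal components gives $w_t(K)\ge c_k/\sqrt R$, where $c_k$ does not depend on $R_k,R_{k+1},\dots$.

Put $A_k=R_k^{\nu-1/2-\gamma}$. If $R_k$ is large enough, then $ca_k>1/A_k$ and the third bound in (IV.2) is at least $A_k$. At the threshold $A_k$, therefore,

$$\alpha'\ge cR_k^{1-\nu}=cA_k^{-(\nu-1)/(\nu-1/2-\gamma)},$$

with $c$ independent of $k$. By (IV.3) this proves (ii). ∎

In part (i) the crossing occurs by time $N=4R$, with probability at least $c\sqrt N/A$. The square root in Theorem 1 is thus also best possible.

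## IV.2 Failure of the Test with One Threshold

**Theorem 5:** There is a smooth, positive, symmetric density $f$, with finite moments of every order $p<p_*$, such that for $g(x)=f(x-1)$,

$$P\Big(\limsup_{t\to\infty}L_t=\infty\Big)=1.$$

The open-ended test for this pair has type I error 1 at every threshold.

The construction uses two kinds of jump at each scale. One spreads the class 1 sum over a wide interval. The other gives the class 2 density a narrow secondary peak, which moves across that interval.

**Proof:** Write $q=p_*$, so that $q-\frac12=\frac1q$. Let $f$ be the density of $G+\sum_k(U_k+V_k)$, with independent terms defined as follows. Here $D_k=R_k^{1/q}\log R_k$.

- $G$ is standard normal.
- $U_k$ is uniform on $[-D_k,D_k]$ with probability $1/R_k$, and is zero otherwise.
- $V_k$ takes each of the values $\pm2R_k$ with probability $R_k^{-q}$, and is zero otherwise.

The integers $R_k$ are chosen in turn, with $R_0=1$ and $R_k\ge9\cdot2^kR_{k-1}^2$. For $1\le p<q$,

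$$E|U_k|^p\le R_k^{p/q-1}(\log R_k)^p,\qquad E|V_k|^p\le8R_k^{p-q}.$$

The $L^p$ norms are summable, so $f$ has the stated moments.

Fix $k$ and write $R=R_k$ and $D=D_k$. Take $R$ large enough that $3D\le R$. The probability that a component of index above $k$ is nonzero among the first $3R$ observations is at most $1/R$.

Let $Y_t$ be the part of $S_t$ that comes from $G$ and from the components of index below $k$. Each of its steps is a standard normal variable plus a bounded symmetric variable whose law is already fixed. Note that $D/\sqrt R$ grows like a positive power of $R$. By the central limit theorem and Hoeffding's inequality, for large $R$ and $R\le t\le3R$, the density of $Y_t$ is

- at least $c_k/\sqrt R$ on $|x|\le2\sqrt R$, and
- at most $1/R$ on $|x|\ge D/4$.

Here $c_k>0$ depends only on the earlier choices.

*An upper bound on $f_t$.* Let $R\le t\le3R$ and $D/4\le|x|\le2D$. Given that some $U_k$ is nonzero, the density of $S_t$ is at most $1/(2D)$. The event that a later component is nonzero contributes at most $1/R$, because of the normal component. In the remaining case $S_t$ is $Y_t$ plus a multiple of $2R$, and $x$ is at least $D/4$ from every such multiple. Hence

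$$f_t(x)\le3/D\qquad(D/4\le|x|\le2D). \tag{IV.4}$$

*A lower bound on $f_t$.* With probability at least $cR^{1-q}$, one $V_k$ among the first $t$ observations equals $-2R$ and every other component of index at least $k$ vanishes. Hence

$$f_t(x)\ge c\,c_kR^{1/2-q}=c\,c_kR^{-1/q}\qquad(|x+2R|\le2\sqrt R). \tag{IV.5}$$

*The crossing.* Let $E_k$ be the event that the first $3R$ observations have the following properties.

- Exactly one $U_k$ is nonzero. It occurs by time $R$ and has modulus at least $D/2$.
- Every $V_k$ and every later component vanishes.
- $|Y_t|\le D/4$ and $|Y_t-Y_{t-1}|\le\sqrt R$ throughout.

As $R\to\infty$, the probability of $E_k$ tends to $e^{-3}/2$. It can therefore be made at least $1/50$.

On $E_k$ one has $D/4\le|S_t|\le2D$ for $R\le t\le3R$. During those times $S_t-t$ passes from above $-2R$ to below $-2R$, in steps of size at most $\sqrt R+1$. At some such time $|S_t-t+2R|\le2\sqrt R$. By (IV.4) and (IV.5), at that time

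$$L_t=\frac{f_t(S_t-t)}{f_t(S_t)}\ge c\,c_kR^{-1/q}D=c\,c_k\log R.$$

Choose $R_k$ so large that this exceeds $k$.

With probability at least $1/50$, infinitely many of the $E_k$ occur, and then $\limsup L_t=\infty$. The latter event is unchanged by finite permutations of the observations. By the Hewitt–Savage zero–one law it has probability one. ∎

# CHAPTER V. CONCLUSION

## V.1 Concluding Remarks

Replacing the observations by their sum can change the order of the error probabilities. Under condition $M(p)$ with $p>1$, a true error of $\alpha$ is guaranteed by thresholds $A$ and $1/A$ with

$$A=C\alpha^{-1-1/(2p-2)},$$

where $C$ depends on the densities. No smaller power of $1/\alpha$ serves for all such pairs. With finite variances the required power is $3/2$, where Wald's test needs only 1.

The lower threshold has a role here that it does not have in Wald's inequality. For the pair of Theorem 5, the sum test has errors tending to zero by Theorem 3. Removing its lower threshold makes a type I error certain.

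The experiments in [1] multiplied ratios formed from sums of at most six observations. That is a different procedure, and the present results do not contradict its reported error rates.

## V.2 Suggestions for Future Work

i) For $1<p<2$, the example in Theorem 4 uses different noise laws in the two classes and a sparse sequence of thresholds. The best exponent for two translates of one density has not been determined in this range.

ii) The constants in Theorems 1 to 3 depend on the densities. A distribution-free procedure would need constants that can be estimated from training samples.

iii) The upper bounds use independence. It remains to find mixing conditions under which they extend to the dependent observations for which the sum test was proposed.
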